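# Learning Low Rank Hawkes Processes at a Nearly Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A low rank Hawkes model is fitted by minimizing a logarithmic loss with nuclear norm regularizers and nonnegativity constraints. Du, Wang, He and Song proved an $O(1/k)$ rate for a penalized surrogate of this problem, assuming a Lipschitz gradient. The likelihood has no such gradient, and the surrogate is not exact. We give an algorithm for the original problem. After $k$ iterations on $m\times n$ matrices, it returns an exactly feasible point with error $O(R\log^2(m+n)/k)$, where $R$ bounds a weighted nuclear norm of the solution. No Lipschitz constant, penalty parameter or multiplier norm appears. A randomized version loses only logarithmic factors and uses no matrix decomposition. For $\epsilon\ge\min(m,n)^{-0.07}$, it reaches error $\epsilon R$ with $(mn)^{1+o(1)}/\epsilon$ arithmetic operations and two-variable proximal steps. Earlier general methods either need order $\epsilon^{-2}$ iterations or compute a full SVD in each iteration, and their constants can be polynomially larger than $R$.

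## 1 Introduction

Recurrent user activity, such as listening or shopping, can be described by one point process for each user-item pair. Du et al. [1] tie these processes together by asking their parameter matrices to be nonnegative and of small nuclear norm. Each requirement is easy to handle alone. The difficulty is that one concerns entries and the other concerns singular values.

The main theorem of [1] separates the two requirements by a quadratic penalty. It bounds the error of the penalized problem after $k$ iterations by

$$\frac{4LD_1}{k(k+1)}+\frac{2LD_2}{k+1},\tag{1}$$

where $L$ is a Lipschitz constant of the gradient and $D_1,D_2$ are squared distances. As observed in [2], the likelihood admits no finite $L$. Moreover, the penalty changes the optimal value for every finite weight (Theorem 1 below), so (1) does not pass to the original problem.

This leaves two questions: (1) *can the original problem be solved at rate about $1/k$, with a constant that is free of smoothness and nearly free of dimension*, and (2) *can each iteration run in almost linear time?* We answer the first for every accuracy and the second for moderate accuracy. The starting point is that all multipliers of the problem are nonnegative matrices of bounded spectral norm. Such a bound is certified by a positive vector, through the Schur test. We use this vector both to weight an entrywise regularizer and to make the output feasible.

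**Related Work.** The closest work on this likelihood is by He et al. [2], who remove the Lipschitz assumption through a saddle point formulation. Like other primal-dual methods [3], theirs has rate $O(1/k)$ and uses the proximal map of the regularizer, here a full SVD. Conditional gradient methods with smoothing or growing penalties avoid the SVD, at rate $O(1/\sqrt k)$ [4, 5, 6]. Garber et al. [7] obtain $O(1/k)$ with truncated SVDs under an additional curvature assumption. Conditional gradient methods for logarithmic losses [8, 9] need linear minimization over the whole feasible set, which here is a semidefinite program.

Weighting the dual regularizer by the primal iterate is Sherman's idea of area convexity [10]. It was extended to packing and covering problems in [11] and to box-spectraplex games by Jambulapati and Tian [12]. Our multipliers range over part of a spectral norm ball, and enclosing this set in a box costs a factor of the dimension in the bound of [12]. We also use matrix multiplicative weights [13] and optimistic updates [14].

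Our decomposition-free version runs Oja's iteration [15] with complex step sizes. The growth estimate behind it is the interpolation argument of Sutter, Berta and Tomamichel [16], and we claim no novelty for that estimate. Complex analysis in the step size is also used for online PCA in [17]. Reading each random sketch only once is the sketch switching technique of [18].

## 2 Background on Hawkes Likelihoods

There are $m$ users and $n$ items, and $N=m+n$. A pair $e=(u,i)$ with parameters $x=(x^1,x^2)\ge0$ and events $t_1<t_2<\cdots$ in $[0,T]$ has intensity $x^1+x^2\sum_{t_j<t}\kappa(t,t_j)$, where $\kappa\ge0$ is a kernel. Its negative log-likelihood is

$$\langle\psi_e,x\rangle-\sum_j\log(x^1+c_{e,j}x^2),\qquad \psi_e=\Big(T,\ \sum_j\int_{t_j}^T\kappa(t,t_j)\,dt\Big),\quad c_{e,j}=\sum_{j'<j}\kappa(t_j,t_{j'}).\tag{2}$$

The estimator of [1] minimizes the average of (2) over the set $\mathcal O$ of observed pairs, plus $\lambda_1\|X^1\|_*+\lambda_2\|X^2\|_*$, over nonnegative $m\times n$ matrices $X^1,X^2$.

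We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|G|$ for the entrywise absolute value. A *density matrix* is real, positive semidefinite and of trace one. The notation $O(\cdot)$ hides only absolute constants.

## 3 Parameter Estimation

In this section we state the problem in a slightly more general form, replace the quadratic penalty, and present the algorithm and its guarantees. All proofs are in the appendix.

### 3.1 Convex Formulation

For $X=(X^1,X^2)$, consider

$$\mathrm{OPT}=\min_X\ F(X):=h(X)+g(X),\qquad h(X)=\sum_{l=1}^2\big(\langle\Psi^l,X^l\rangle+\lambda_l\|X^l\|_*\big),\quad g(X)=\sum_e g_e(X_e).\tag{3}$$

Here $\Psi^l\ge0$ entrywise and $\lambda_l>0$. Each $g_e:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is proper, closed, convex and *nonincreasing in each coordinate*. We assume that a minimizer $X_\star$ exists, and put

$$B_l=\lambda_l+\|\Psi^l\|,\qquad R_\star=B_1\|X^1_\star\|_*+B_2\|X^2_\star\|_*.$$

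The Hawkes problem has this form. Take $\Psi_e=\psi_e/|\mathcal O|$ on observed pairs and zero elsewhere, and let $g_e$ collect the logarithms and the indicator of $x\ge0$. A minimizer exists by coercivity.

### 3.2 Alternative Formulation

The surrogate of [1] applies the nuclear norms to a copy of $X$ and adds $\rho$ times the squared Frobenius distance between the two copies. Eliminating the nonnegative copy gives (3) again, with $g_e$ replaced by

$$g_e^\rho(z)=\min_w\ \{g_e(z+w)+\langle\Psi_e,w\rangle+\rho\|w\|^2\}.$$

This function is convex and nonincreasing, so our results also cover the surrogate. Denote its optimal value by $\mathrm{OPT}_\rho$.

**Theorem 1.** *(a) If $X_\star\ne0$, then $\mathrm{OPT}_\rho<\mathrm{OPT}$ for every finite $\rho>0$.*

*(b) With $P^1,P^2$ ranging over nonnegative matrices of rank at most one,*

$$\mathrm{OPT}=\min_{X,P}\Big\{h(X)+\sum_lB_l\|P^l\|_*+g(X+P)\Big\}.$$

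Part (a) applies as soon as one event is observed. Thus the condition $\rho\ge\rho^*$ in Theorem 1 of [1], whose threshold itself depends on $\rho$, cannot be met. Part (b) shows that feasibility can instead be restored by a rank-one correction at a known price.

Given $R\ge R_\star$ with $R>0$, replace $X^l$ by $B_lX^l/R$ and $F$ by $F/R$. The algorithm works in these units, so that

$$\lambda_l+\|\Psi^l\|=1,\qquad \|X^1_\star\|_*+\|X^2_\star\|_*\le1.$$

Call users and items *nodes*, indexed by $i,j\in[N]$. We lift the problem to symmetric matrices of order $2N+1$, with two coordinates for each node and one spare coordinate. For a pair $Y$ of $m\times n$ matrices and $v\in\mathbb R^N$, let

$$\mathcal S(Y)=\begin{pmatrix}0&Y^1\\Y^{1\top}&0\end{pmatrix}\oplus\begin{pmatrix}0&Y^2\\Y^{2\top}&0\end{pmatrix}\oplus0,\qquad \mathcal D(v)=\operatorname{diag}(v,v,0),$$

$$C=\mathcal S(\Psi)+(\lambda_1I_N\oplus\lambda_2I_N\oplus0).$$

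Define the adjoint maps $\mathcal X$ and $d$ by $\langle Y,\mathcal X(Z)\rangle=\langle\mathcal S(Y),Z\rangle$ and $\langle v,d(Z)\rangle=\langle\mathcal D(v),Z\rangle$. Put $\sigma(Z)=\sqrt{d(Z)}$, entrywise. Note that $C\ge0$ entrywise and $\|C\|\le1$.

By the semidefinite description of the nuclear norm, every density matrix satisfies

$$\sum_l\|\mathcal X(Z)^l\|_*\le1,\qquad h(\mathcal X(Z))\le\langle C,Z\rangle.\tag{4}$$

There is also a density matrix $Z_\star$ with $\mathcal X(Z_\star)=X_\star$ and $\langle C,Z_\star\rangle=h(X_\star)$. To build it, take an SVD $X_\star^l=U\Sigma V^\top$, use $\frac12[U;V]\Sigma[U;V]^\top$ as block $l$, and put the remaining trace on the spare coordinate.

### 3.3 Efficient Optimization: Multiplicative Weights Meet the Schur Test

Fix the number of iterations $k$ and set

$$K=256,\quad W=2K,\quad a=\frac1{\log(N+1)},\quad p=8+2\log_2(kN),\quad\delta=\frac1k,$$

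$$\phi(y)=\frac{|1+Ny|^{1+a}}N,\qquad V(v)=\frac K{pN}\Big(\frac vK\Big)^p.$$

Then $a<1$, and for $y\ge0$ we have $\phi(y)\ge y+1/N$ and $\phi'(y)\ge1$. Let $\Phi(Y)$ be the symmetric $N\times N$ matrix with entry $\phi(Y_e^1)+\phi(Y_e^2)$ at each user-item pair $e$, and zero elsewhere. Let

$$\gamma_e(y)=\inf_x\{g_e(x)+\langle y,x\rangle\},\qquad\gamma(Y)=\sum_e\gamma_e(Y_e).$$

Since $g_e$ is nonincreasing, $\gamma_e(y)=-\infty$ unless $y\ge0$. The algorithm alternates between two subroutines.

**Dual Step.** Given a time $t$, an average $\bar X$ and a positive vector $s\in\mathbb R^N$, define for each $e=(u,i)$

$$Y_e(s)=\operatorname*{argmax}_{y\in\mathbb R^2}\ \big\{t\gamma_e(y)-t\langle y,\bar X_e\rangle-2s_us_i\big(\phi(y^1)+\phi(y^2)\big)\big\}.\tag{5}$$

The maximizer exists and is unique, because $\phi$ is strictly convex and superlinear. Put

$$v_i(s)=\frac{(\Phi(Y(s))\,s)_i}{s_i},\qquad \hat d_i(s)=s_i^2-V'(v_i(s)).$$

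Algorithm 2 adjusts $s$ until $\hat d(s)$ matches the diagonal of the primal state.

We call (5) a *local step* and treat it as an exact oracle, as is usual for proximal maps. It has a closed form for an unobserved pair. For an observed pair, it is a two-variable convex problem involving only the events of that pair.

**Primal Step.** A *learner* holds a density matrix $Z$. It is fed at most $2k$ symmetric matrices $G$ with $\|G\|\le1/\mu$. Each moves the state from $Z$ to some $Z'$ and produces a real *gain* $w$, which is used only in the analysis. On request the learner reports a density matrix $\tilde Z$. For parameters $\mu\ge1$ and $\nu\ge0$, we require:

- **(A)** In every step, $\;w+\|\sigma(Z')-\sigma(Z)\|^2/\mu\le\min\{\langle G,Z'\rangle,\ \langle G,Z\rangle+2\operatorname{tr}(ZG^2)\}+\delta$.
- **(B)** Summing over all steps, $\;\sum w\ge\lambda_{\max}(\sum G)-\nu$.
- **(C)** Every report satisfies $|\langle H,\tilde Z-Z\rangle|\le\delta\,\||H|\|$ for all symmetric $H$.

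> **Algorithm 1: Learning the parameters**
>
> Set $\eta=a/(1800W\mu)$ and $H_0=0$. For $t=1,\dots,k$:
> 1. Get a report $\tilde Z_t$ of the current state $Z_t$. Set $\bar X_t=\frac1t\sum_{j\le t}\mathcal X(\tilde Z_j)$.
> 2. Compute $s_t$ by Algorithm 2 with input $(t,\bar X_t,d(\tilde Z_t))$. Set $Y_t=Y(s_t)$, $v_t=v(s_t)$ and $H_t=\mathcal S(Y_t)-\mathcal D(v_t)$.
> 3. Feed $\eta(H_t-H_{t-1})$ to the learner. If $t<k$, then also feed $\eta(\mathcal S(Y_t)-C)$.
>
> Output $(X_{\rm out}^l)_{ui}=(\bar X_k^l)_{ui}+(K-1)\,s_{k,u}s_{k,i}/k$ for $l=1,2$.

> **Algorithm 2: Balancing, with input $(t,\bar X,d)$**
>
> Set $\tau=a/(2p)$ and $s=\mathbf 1$. Until $\|\hat d(s)-d\|_1\le\delta$, update all nodes at once by
> $$s_i\leftarrow s_i^{1-\tau}\big(d_i+V'(v_i(s))\big)^{\tau/2}.$$

We use two learners. The *exponential learner* holds and reports $Z=e^S/\operatorname{tr}e^S$, where $S$ is the sum of the matrices fed so far. The *particle learner* needs only matrix products. Below, $\exp_q$ is the Taylor polynomial of the exponential of degree $q$. The integers $q,b,M$ are chosen in the proof of Theorem 3.

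> **Algorithm 3: Particle learner**
>
> Create $k$ batches of $M$ independent particles. Each particle draws $\theta$ from the density $\beta(\theta)=\frac{\pi/2}{\cosh\pi\theta+1}$, conditioned on $|\theta|\le\Theta:=1+\log k$. It also draws a real standard Gaussian $(2N+1)\times b$ matrix $\Gamma$, and starts at $U=\Gamma/\|\Gamma\|_F$.
>
> When $G$ is fed, every particle replaces $U$ by $\exp_q\big(\frac{1+\mathrm i\theta}2G\big)U$ and rescales it to unit Frobenius norm.
>
> The $t$-th report is the average of $\operatorname{Re}UU^*$ over batch $t$.

### 3.4 Convergence Analysis

The following bounds are stated in the original units of (3). They hold for every $k\ge1$ and every positive $R\ge R_\star$.

**Theorem 2.** *Algorithm 1 with the exponential learner returns a point with*

$$F(X_{\rm out})-\mathrm{OPT}=O\Big(\frac{R\log^2N}k\Big).\tag{6}$$

*In particular, $X_{\rm out}$ is feasible. Each iteration uses one matrix exponential, and $O(mn\log^3(Nk))$ local steps and further arithmetic operations.*

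**Theorem 3.** *Let $0<\alpha\le1/2$ and $\ell=\log(Nk/\alpha)$. With probability at least $1-\alpha$, Algorithm 1 with the particle learner returns a point with*

$$F(X_{\rm out})-\mathrm{OPT}=O\Big(\frac{R\,\ell^4}k\Big).$$

*Each iteration uses $O(mn\ell^3)$ local steps and $O(\ell)$ matrix products with dimensions $m$, $n$ and $r=O(k^4\ell^3)$. If $r\le\min(m,n)^{0.31}$, each iteration takes $(mn)^{1+o(1)}\ell^{O(1)}$ arithmetic operations.*

**Remark.** Applied to the surrogate, (6) replaces (1) by a bound with no factor $L$ or $\rho$, at the price of two logarithms. It applies equally to the original problem, which (1) does not cover.

For accuracy $\epsilon R$, Theorem 3 needs $1/\epsilon$ iterations up to logarithms. Its width condition therefore holds for large matrices whenever $\epsilon\ge\min(m,n)^{-0.07}$ and $\ell=\min(m,n)^{o(1)}$. The total cost is then $(mn)^{1+o(1)}/\epsilon$.

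For the Hawkes problem, $R_\star$ need not be known. Let $\bar n>0$ be the mean number of events per observed pair. Differentiating $F(cX_\star)$ at $c=1$ gives $h(X_\star)=\bar n$, as in [2]. Hence

$$\bar n\le R_\star\le\bar n\max_l B_l/\lambda_l.\tag{7}$$

Try $R=\bar n,2\bar n,4\bar n,\dots$ until the upper bound is passed. Discard any run that violates the bound $v\le W$ or the sweep count proved in the appendix. Keep the run with the smallest certificate (10), in the original units. This gives the stated bounds with $R\le2R_\star$.

## 4 Comparisons

We compare the guarantees with those of earlier methods, and then examine the constants on explicit instances.

### 4.1 Competitors

Below, $Y_\star$ is an optimal multiplier, and Euclidean distances are measured from the origin.

| Method | Error after $k$ iterations | Spectral work per iteration |
|---|---|---|
| Du et al. [1], surrogate only | (1), assuming $L<\infty$ | top singular pairs |
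| Smoothed or penalized conditional gradient [4, 5, 6] | order $1/\sqrt k$, with Lipschitz or multiplier constants | top singular pairs |
| Primal-dual, Euclidean setup [2, 3] | order $1/k$, with constant of the form $\Vert X_\star\Vert_F\Vert Y_\star\Vert_F$ | full SVD |
| Theorem 2 | $O(R_\star\log^2N/k)$ | matrix exponential |
| Theorem 3 | $O(R_\star\ell^4/k)$ | $O(\ell)$ products of width $r$ |

### 4.2 Results

*How large is $R_\star$?* Suppose that no user and no item has more than a constant times the average number of observed pairs on its side. Then $\|\Psi^l\|=O(\max_e\psi^l_e/\sqrt{mn})$. If also $\lambda_l=O(\|\Psi^l\|)$ and the solution matrices have rank at most $r_0$, then

$$R_\star=O\Big(\sqrt{r_0}\,\sum_l\max_e\psi_e^l\cdot\max_e(X^l_\star)_e\Big).$$

This bound involves neither the dimensions nor the fraction of observed pairs.

For a concrete case, let $\mathcal O$ be a connected biregular graph with one event per pair, and let $T=1$ and $\lambda_1=1/\sqrt{mn}$. Then $\|\Psi^1\|=\lambda_1$. The optimality conditions hold at $X_\star^1=\frac12\mathbf 1\mathbf 1^\top$, $X_\star^2=0$ and $Y_\star=(2\Psi^1,0)$. The three constants are as follows.

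- The curvature at the optimum times $\|X_\star\|_F^2$, which is the local analogue of the constant in (1), equals $mn/|\mathcal O|$.
- The product $\|X_\star\|_F\|Y_\star\|_F$ equals $\sqrt{mn/|\mathcal O|}$.
- Our constant is $R_\star=1$.

For $m=n$ and bounded degrees, these are of order $n$, $\sqrt n$ and $1$.

*Could rank-one updates achieve the same bound?* They cannot if the output is a combination of $O(k)$ rank-one matrices, as conditional gradient iterates are.

**Proposition 4.** *There is an absolute $c>0$ such that, for every integer $r\ge1$, some Hawkes instance with $m=n=128(r+1)$ satisfies $F(X)-\mathrm{OPT}\ge cR_\star/\sqrt r$ for all $X$ with $\operatorname{rank}X^1\le r$.*

## 5 Conclusions

The constrained low rank Hawkes likelihood can be minimized at rate $1/k$ up to logarithms. The output is exactly feasible, and the constant is a weighted nuclear norm of the solution. The argument applies to every problem of the form (3).

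These results are theoretical. The absolute constants are large, the local steps are taken to be exact, and the running time in Theorem 3 relies on fast rectangular matrix multiplication.

## 6 Appendix

### 6.1 Proof of Theorem 1

For (a), give the nonnegative copy the value $X_\star$ and the other copy the value $(1-\epsilon)X_\star$. The penalized objective is then

$$\mathrm{OPT}-\epsilon\sum_l\lambda_l\|X_\star^l\|_*+\rho\epsilon^2\|X_\star\|_F^2,$$

which is below $\mathrm{OPT}$ for small $\epsilon>0$.

For (b), the inequality $h(X+P)\le h(X)+\sum_lB_l\|P^l\|_*$ shows that the objective is at least $F(X+P)\ge\mathrm{OPT}$. Equality holds at $(X_\star,0)$. $\square$

### 6.2 The Dual Step

Sections 6.2–6.5 use the normalized units. Let

$$\mathcal K=\{(Y,v):Y\ge0,\ \Phi(Y)\preceq\operatorname{diag}v\}.$$

On $\mathcal K$ we have $v\ge0$. By entrywise nonnegativity, we also have $\|Y^l\|\le\|\Phi(Y)\|\le\max_iv_i$.

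Since $h$ is finite, there is $Y_\star\in\partial h(X_\star)$ with $-Y_\star\in\partial g(X_\star)$. Consequently

$$\gamma(Y)\le g(X_\star)+\langle Y,X_\star\rangle\quad\text{for all }Y,\text{ with equality at }Y_\star.\tag{8}$$

Thus $Y_\star\ge0$ and $\|Y_\star^l\|\le1$. On $[0,1]$ we have $\phi(y)\le \mathrm e\,(y+1/N)$, so $\|\Phi(Y_\star)\|\le \mathrm e\,(2+2\sqrt{mn}/N)\le K$. Hence $(Y_\star,K\mathbf 1)\in\mathcal K$.

For two points $(Y,v)$ and $(\hat Y,\hat v)$ of $\mathcal K$, define their *difference matrix* $E$. It is symmetric of order $N$. Its diagonal entries are $|v_i-\hat v_i|$, its entry at a user-item pair $e$ is $\sum_l|\phi(Y^l_e)-\phi(\hat Y^l_e)|$, and its other entries are zero. If $v,\hat v\le W$, then $\|E\|\le3W$.

**Lemma 5.** *Let $1\le t\le k$, $\sum_l\|\bar X^l\|_*\le1$ and $s>0$. Write $\hat Y=Y(s)$, $\hat v=v(s)$ and $\hat d=\hat d(s)$, and assume $\|\hat d\|_1\le2$. Put*

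$$f(Y,v)=t\gamma(Y)-t\langle Y,\bar X\rangle-\langle v,\hat d\rangle-\sum_iV(v_i).$$

*(a) The point $(\hat Y,\hat v)$ maximizes $f$ on $\mathcal K$, and $\hat v\le W$.*

*(b) If $(Y,v)\in\mathcal K$ and $v\le W$, then the difference matrix of the two points satisfies*

$$f(\hat Y,\hat v)-f(Y,v)\ge\frac a{100W}\|Es\|^2.$$

*(c) If $X'$ is obtained by adding $(K-1)s_us_i/t$ to each entry $\bar X^l_{ui}$, then*

$$f(\hat Y,\hat v)\ge t\,g(X')+(K-1)\|s\|^2-3K.$$

*Proof.* Write $\hat\Phi=\Phi(\hat Y)$ and $\Phi=\Phi(Y)$.

(a) For every vector $x$,

$$x^\top(\operatorname{diag}\hat v-\hat\Phi)x=\sum_{i<j}\hat\Phi_{ij}s_is_j(x_i/s_i-x_j/s_j)^2\ge0.$$

This is the Schur test, and it shows $(\hat Y,\hat v)\in\mathcal K$.

Let $A=\operatorname{diag}v-\Phi$. The function $f(Y,v)+s^\top As$ is separable. By (5) and the definition of $\hat d$, it is maximized at $(\hat Y,\hat v)$, where the added term vanishes. The optimality condition of (5) gives the sharper statement

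$$\Delta:=f(\hat Y,\hat v)-f(Y,v)\ge\sum_{i,j}s_is_jD_{ij}+s^\top As.\tag{9}$$

Here $D$ is symmetric and supported on user-item pairs, with $D_e=\sum_lD_\phi(Y^l_e,\hat Y^l_e)$, and $D_\phi$ is the Bregman divergence of $\phi$. Both terms in (9) are nonnegative on $\mathcal K$, which proves maximality.

Let $\bar v=\max_i\hat v_i$. Comparing with $(Y_\star,K\mathbf 1)$ and using (8),

$$V(\bar v)\le t\langle\hat Y-Y_\star,X_\star-\bar X\rangle+2\bar v+3K\le2k(\bar v+1)+2\bar v+3K.$$

If $\bar v>2K$, the right side is at most $6k\bar v$ and the left side exceeds $\bar v\,2^{p-1}/(pN)$. This is impossible, since $2^{p-1}=128(kN)^2\ge6kNp$.

(b) For $y,\hat y\ge0$, put $x=\phi(y)/\phi(\hat y)$. Direct calculation gives the equality in

$$D_\phi(y,\hat y)=\phi(\hat y)\big(x+a-(1+a)x^{1/(1+a)}\big)\ge a\Big(\sqrt{\phi(y)}-\sqrt{\phi(\hat y)}\Big)^2.\tag{$*$}$$

The inequality is the refined Young inequality [19]. It amounts to $(1-a)x+2a\sqrt x\ge(1+a)x^{1/(1+a)}$, which is weighted AM–GM.

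Let $E^\circ$ be the off-diagonal part of $E$. By $(*)$ and Cauchy–Schwarz, $(E^\circ_{ij})^2\le\frac2a(\Phi+\hat\Phi)_{ij}D_{ij}$. We know that $(\hat\Phi s)_i\le Ws_i$, and we distinguish two kinds of rows.

If $(\Phi s)_i\le2Ws_i$, another use of Cauchy–Schwarz gives

$$(E^\circ s)_i^2\le\frac2a\big((\Phi+\hat\Phi)s\big)_i\sum_jD_{ij}s_j\le\frac{6W}a\sum_js_is_jD_{ij}.$$

If $(\Phi s)_i>2Ws_i$, then $|(As)_i|\ge(\Phi s)_i/2$, and so

$$(E^\circ s)_i\le(\Phi s)_i+Ws_i\le3|(As)_i|.$$

Since $0\preceq A\preceq2WI$, we have $\|As\|^2\le2Ws^\top As$. Summing over rows and using (9) gives $\|E^\circ s\|^2\le18W\Delta/a$ and $\|As\|^2\le2W\Delta$. Finally, $\operatorname{diag}(v-\hat v)s=As+(\Phi-\hat\Phi)s$. Therefore

$$\|Es\|\le2\|E^\circ s\|+\|As\|\le7\sqrt{2W\Delta/a},$$

which implies (b).

(c) Define $\hat X^l_{ui}=\bar X^l_{ui}+2s_us_i\phi'(\hat Y^l_{ui})/t$. By (5), $\hat X$ is a supergradient of $\gamma$ at $\hat Y$. As $g$ is closed, this means $\gamma(\hat Y)=g(\hat X)+\langle\hat Y,\hat X\rangle$.

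Since $\phi(\hat Y_e^l)\le W$, we have

$$2\phi'(\hat Y_e^l)\le4(NW)^{a/(1+a)}\le4\mathrm e\sqrt W\le K-1.$$

Hence $X'\ge\hat X$ entrywise, and $g(X')\le g(\hat X)$.

Next, $y\phi'(y)\ge\phi(y)-\phi(0)$ and $\|\Phi(0)\|\le1$. Thus

$$t\langle\hat Y,\hat X-\bar X\rangle\ge s^\top(\hat\Phi-\Phi(0))s\ge\sum_i\hat v_is_i^2-\|s\|^2.$$

Substituting this into $f$, we obtain

$$f(\hat Y,\hat v)\ge t\,g(X')-\|s\|^2+\sum_i\big(\hat v_iV'(\hat v_i)-V(\hat v_i)\big).$$

By convexity, each summand is at least $KV'(\hat v_i)-V(K)$. Also $\sum_iV'(\hat v_i)\ge\|s\|^2-2$ and $NV(K)\le K$. This proves (c). $\square$

**Lemma 6.** *Let $t$ and $\bar X$ be as in Lemma 5, and let $d\ge0$ with $\|d\|_1\le1$. Algorithm 2 stops after $O(p^2\log N)$ sweeps.*

*Proof.* We first bound the sensitivity of a local step. Let $\varphi,\varphi'$ be the values of $\phi(y^1)+\phi(y^2)$ at the solutions of (5) with weights $w<w'$ in place of $2s_us_i$. Add the two optimality inequalities, including their Bregman terms. Using $(*)$ and the triangle inequality in $\mathbb R^2$, we get

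$$(w'-w)(\varphi-\varphi')\ge a(w+w')(\sqrt\varphi-\sqrt{\varphi'})^2.$$

It follows that

$$0\le\tanh\Big(\frac14\log\frac\varphi{\varphi'}\Big)\le\frac1a\tanh\Big(\frac12\log\frac{w'}w\Big).$$

By subdividing the interval, $\log\varphi$ is a nonincreasing, $(2/a)$-Lipschitz function of $\log w$.

In the variables $x=\log s$, a sweep is $x\mapsto x-\tau\mathcal R(x)$, where

$$\mathcal R_i(x)=x_i-\tfrac12\log\big(d_i+V'(v_i(e^x))\big).$$

Along any segment with direction $\xi$, the derivative of $\mathcal R_i$ is almost everywhere of the form

$$\xi_i+c_i\sum_j\pi_{ij}\big[(1+\zeta_{ij})\xi_i-(1-\zeta_{ij})\xi_j\big].$$

Here $0\le c_i\le p/2$ and $0\le\zeta_{ij}\le2/a$. The weights $\pi_{ij}=\Phi_{ij}s_j/(\Phi s)_i$ sum to one over $j$.

We have $\tau\big(1+\frac p2(1+\frac2a)\big)\le1$ and $|1-\zeta_{ij}|\le1+\zeta_{ij}$. So each coordinate of the derivative of the sweep is at most $(1-\tau)\|\xi\|_\infty$ in absolute value. The sweep is therefore a $(1-\tau)$-contraction in $\|\cdot\|_\infty$.

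At its fixed point $x^\circ$ we have $\hat d=d$. Lemma 5(a) then gives $s_i^2\le2^p$. At a node with the smallest $s_i$ we have $v_i\ge2/N$, so $s_i^2\ge V'(2/N)$. Hence $\|x^\circ\|_\infty=O(p^2)$.

Finally, for every $x$,

$$\|\mathcal R(x)\|_\infty\le\frac2\tau\|x-x^\circ\|_\infty,\qquad\hat d_i-d_i=s_i^2\big(1-e^{-2\mathcal R_i(x)}\big).$$

So $O(p/\tau)$ sweeps bring $\|\hat d-d\|_1$ below $1/k$. $\square$

### 6.3 The Main Estimate

Define the certificate

$$\hat F=g(X_{\rm out})+\frac1k\sum_{t\le k}\langle C,\tilde Z_t\rangle+\frac{K-1}k\|s_k\|^2.\tag{10}$$

Each of the two rank-one corrections in $X_{\rm out}$ has nuclear norm at most $(K-1)\|s_k\|^2/(2k)$. With (4), this gives $F(X_{\rm out})\le\hat F$.

**Lemma 7.** *If the learner satisfies (A), (B) and (C), then $\hat F-\mathrm{OPT}=O\big(\mu(\nu+1)\log N/k\big)$.*

*Proof.* Write $d_t=d(Z_t)$, $\sigma_t=\sigma(Z_t)$ and $\hat d_t=\hat d(s_t)$. Set $Y_0$, $v_0$, $d_0$ and $\hat d_0$ to zero.

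The stopping rule gives $\|\hat d_t\|_1\le2$, so Lemma 5 applies at every time $t$. Call its objective $f_t$. In particular $v_t\le W$, so every matrix fed to the learner has norm at most $3W\eta\le1/\mu$. Applying (C) to diagonal sign matrices gives $\|\hat d_t-d_t\|_1\le2\delta$.

For $t\ge2$, let $E_t$ be the difference matrix of $(Y_t,v_t)$ and $(Y_{t-1},v_{t-1})$. Put

$$Q_t=\|E_ts_{t-1}\|,\qquad b_t=\|\sigma_t-\sigma_{t-1}\|,\qquad P_t=Q_t+3W\big(b_t+\sqrt{2\delta}\big).$$

Since $s_{t-1}^2\ge\hat d_{t-1}$ entrywise, we have $\|(\sigma_{t-1}-s_{t-1})_+\|^2\le2\delta$. As $E_t$ is nonnegative and $\|E_t\|\le3W$,

$$\|E_t\sigma_{t-1}\|\le P_t,\qquad\|E_t\sigma_t\|\le P_t.\tag{11}$$

Write $Z_t=UU^\top$. The two rows of $U$ belonging to node $i$ have joint norm $\sigma_{t,i}$. Since $\phi'\ge1$, the same rows of $(H_t-H_{t-1})U$ have joint norm at most $(E_t\sigma_t)_i$. Hence

$$\operatorname{tr}\big(Z_t(H_t-H_{t-1})^2\big)\le P_t^2.\tag{12}$$

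*The primal inequality.* In (A), use the second bound for the first matrix of each iteration, and the first bound for the second matrix. The two steps leading from $Z_{t-1}$ to $Z_t$ have total squared movement at least $b_t^2/2$. The sum of all matrices fed is

$$\eta\Big[\sum_{t\le k}(\mathcal S(Y_t)-C)+C-\mathcal D(v_k)\Big].$$

The linear terms from (A) add up to

$$\eta\Big[\sum_{t\le k}\langle\mathcal S(Y_t)-C,Z_t\rangle+\langle C,Z_1\rangle-\sum_{t\le k}\langle v_t-v_{t-1},d_t\rangle\Big].$$

In (B), bound $\lambda_{\max}$ from below by the inner product with $Z_\star$. Using (12) and dividing by $\eta$, we obtain

$$\sum_t\langle\mathcal S(Y_t)-C,Z_\star-Z_t\rangle\le-\sum_t\langle v_t-v_{t-1},d_t\rangle+\sum_{t\ge2}\Big(2\eta P_t^2-\frac{b_t^2}{2\mu\eta}\Big)+\frac{\nu+2}\eta+O(1).\tag{13}$$

*The dual inequality.* With $f_0=-\sum_iV(v_i)\le0$, we have

$$f_t(Y,v)-f_{t-1}(Y,v)=\gamma(Y)-\langle\mathcal S(Y),\tilde Z_t\rangle-\langle v,\hat d_t-\hat d_{t-1}\rangle.$$

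By (8), $\gamma(Y_t)\le\mathrm{OPT}+\langle\mathcal S(Y_t)-C,Z_\star\rangle$. By Lemma 5(b), for $t\ge2$,

$$f_{t-1}(Y_t,v_t)\le f_{t-1}(Y_{t-1},v_{t-1})-\frac{aQ_t^2}{100W}.$$

Telescope these relations, and bound $f_k(Y_k,v_k)$ from below by Lemma 5(c). Then replace $\tilde Z_t$ by $Z_t$ and $\hat d_t$ by $d_t$ on the right side, at total cost $O(k\delta)=O(1)$. The result is

$$k(\hat F-\mathrm{OPT})\le\sum_t\langle\mathcal S(Y_t)-C,Z_\star-Z_t\rangle-\sum_t\langle v_t,d_t-d_{t-1}\rangle-\sum_{t\ge2}\frac{aQ_t^2}{100W}+O(1).\tag{14}$$

*Combining the two.* The terms containing $v$ in (13) and (14) add up to

$$-\langle v_k,d_k\rangle-\langle v_1,d_1\rangle-\sum_{t\ge2}\langle v_t-v_{t-1},d_t-d_{t-1}\rangle.$$

The first two terms are nonpositive. Factor $d_t-d_{t-1}=(\sigma_t+\sigma_{t-1})(\sigma_t-\sigma_{t-1})$ entrywise. By (11), each remaining term is at most $2P_tb_t$. Therefore

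$$k(\hat F-\mathrm{OPT})\le\frac{\nu+2}\eta+O(1)+\sum_{t\ge2}\Big(2P_tb_t+2\eta P_t^2-\frac{b_t^2}{2\mu\eta}-\frac{aQ_t^2}{100W}\Big).$$

Use $2P_tb_t\le4\mu\eta P_t^2+b_t^2/(4\mu\eta)$ and $P_t^2\le3Q_t^2+27W^2b_t^2+54W^2\delta$. Each summand is then at most

$$\Big(18\mu\eta-\frac a{100W}\Big)Q_t^2+\Big(162\mu\eta W^2-\frac1{4\mu\eta}\Big)b_t^2+324\mu\eta W^2\delta.$$

Since $\mu\eta=a/(1800W)$, both brackets are nonpositive and the last term is $O(\delta)$. Thus $k(\hat F-\mathrm{OPT})\le(\nu+2)/\eta+O(1)$. $\square$

### 6.4 Proof of Theorem 2

For the exponential learner, take $w=\log\operatorname{tr}e^{S+G}-\log\operatorname{tr}e^S$. Then (B) holds with $\nu=\log(2N+1)$, and (C) is trivial.

In terms of the quantum relative entropy,

$$w=\langle G,Z'\rangle-\mathrm{KL}(Z'\|Z)=\langle G,Z\rangle+\mathrm{KL}(Z\|Z').$$

Both entropies are at least $\|\sigma(Z')-\sigma(Z)\|^2$. This follows from monotonicity under measurement and the classical bound $\mathrm{KL}(x\|y)\ge\|\sqrt x-\sqrt y\|^2$.

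The Golden–Thompson inequality, together with $e^x\le1+x+x^2$ on $[-1,1]$, gives

$$w\le\log\operatorname{tr}(Ze^G)\le\langle G,Z\rangle+\operatorname{tr}(ZG^2).$$

In particular $\mathrm{KL}(Z\|Z')\le\operatorname{tr}(ZG^2)$, so (A) holds with $\mu=1$. Lemmas 6 and 7 finish the proof, after undoing the normalization. $\square$

### 6.5 Proof of Theorem 3

For a fixed sequence of input matrices, define the state as $Z=\mathbb E\operatorname{Re}UU^*$ and the gain as $w=\mathbb E\log\|\exp_q(zG)U\|_F^2$. Here $z=(1+\mathrm i\theta)/2$, and the expectation is over one fresh particle driven by that sequence. Set $\mu=64\Theta^2$. We prove (A) and (B) for every sequence, and (C) with high probability.

**Condition (A).** First use the exact exponential, and fix $z$ and $U$. The function $\chi(x)=\log\|e^{xzG}U\|_F^2$ is the cumulant generating function of the spectral distribution of $G$ in the state $UU^*$. Let $\bar g$ and $\mathsf v$ be the mean and variance of this distribution.

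For $0\le x\le1$, exponential tilting changes the distribution by a factor in $[1/2,2]$. Hence $\mathsf v/2\le\chi''(x)\le2\mathsf v$, and

$$\chi(1)\le\min\{\chi'(1)-\mathsf v/4,\ \chi'(0)+\mathsf v\}.$$

Here $\chi'(0)=\operatorname{tr}(U^*GU)$, and $\chi'(1)$ is the same expression after the step.

Since $|z|\le\Theta$ and $|z|\|G\|\le1/64$, we also have $\|e^{z(G-\bar gI)}U-U\|_F\le2\Theta\sqrt{\mathsf v}$. Normalizing at most doubles this distance, and a scalar phase does not affect row norms. The triangle inequality in $L^2$ of the particle therefore gives

$$\|\sigma(Z')-\sigma(Z)\|^2\le16\Theta^2\,\mathbb E\mathsf v=\mu\,\mathbb E\mathsf v/4.$$

As $\mathbb E\mathsf v\le\operatorname{tr}(ZG^2)$, condition (A) follows with no error term.

Replacing $e^{zG}$ by $\exp_q(zG)$ in this one step changes every term by $O(2^{-q})$. Choose an odd $q=O(\log 2k)$ with $2^q\ge k$, large enough that the total change is at most $\delta$.

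**Condition (B).** Let the inputs be $G_1,\dots,G_J$ with $J\le2k$, and put

$$P(\zeta)=\exp_q(\zeta G_J/2)\cdots\exp_q(\zeta G_1/2).$$

The gains telescope to $\mathbb E\log\big(\|P(1+\mathrm i\theta)\Gamma\|_F^2/\|\Gamma\|_F^2\big)$.

Fix $\theta$, and project the first column of $\Gamma$ on a top right singular vector of $P$. The real or the imaginary part of that vector has squared norm at least $1/2$. So $\|P\Gamma\|_F^2\ge\|P\|^2\xi^2/2$ for a standard Gaussian $\xi$. Applying Jensen's inequality to the denominator gives

$$\sum w\ge2\,\mathbb E\log\|P(1+\mathrm i\theta)\|-\log((2N+1)b)-O(1).\tag{15}$$

Following [16], we use Hirschman's lemma [20]. For a nonzero polynomial $f$ and $0<x<1$, it states that

$$\log|f(x)|\le\frac{\sin\pi x}2\int_{\mathbb R}\Big(\frac{\log|f(\mathrm i\theta)|}{\cosh\pi\theta-\cos\pi x}+\frac{\log|f(1+\mathrm i\theta)|}{\cosh\pi\theta+\cos\pi x}\Big)d\theta.$$

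Take $f(\zeta)=\omega^\top P(\zeta)\omega$, where $\omega$ is a top unit eigenvector of $\sum_jG_j$. Then $f(0)=1$ and $f'(0)=\frac12\lambda_{\max}(\sum_jG_j)$. Taylor's remainder on the imaginary axis gives

$$\log|f(\mathrm i\theta)|\le J\,\frac{(|\theta|/2)^{q+1}}{(q+1)!}.$$

Since $q$ is odd, the power series of $\cosh$ gives

$$\cosh\pi\theta-1\ge\frac{(\pi\theta)^{q+1}}{(q+1)!}\Big(1+\frac{\pi^2\theta^2}{(q+3)^2}\Big).$$

So the integral of the first term in Hirschman's lemma is at most $J(q+3)(2\pi)^{-q-1}=O(1)$, uniformly in $x$. Divide by $x$ and let $x\downarrow0$. Dominated convergence in the second term yields

$$\lambda_{\max}\Big(\sum_jG_j\Big)\le2\int_{\mathbb R}\beta(\theta)\log|f(1+\mathrm i\theta)|\,d\theta+O(1).$$

We have $|f(\zeta)|\le\|P(\zeta)\|\le e^{k|\zeta|}$ and $\beta(\theta)\le\pi e^{-\pi|\theta|}$. So the range $|\theta|>\Theta$ contributes at most $O(1)$.

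On $|\theta|\le\Theta$, each factor of $P(1+\mathrm i\theta)$ is within $1/2$ of the identity, so $\big|\log\|P\|\big|=O(k)$. Renormalizing $\beta$ on this interval therefore changes the integral of $\log\|P\|$ by $O(1)$. With (15), condition (B) holds for $\nu=\log((2N+1)b)+O(1)$.

**Condition (C).** Condition on the batches before batch $t$. The inputs preceding report $t$ are then fixed, and batch $t$ consists of $M$ independent particles driven by them. Let $P(\zeta)$ be the corresponding product.

All values of $P$ lie in the span of its coefficients, which has dimension at most $D=2kq+1$. Take a Frobenius-orthonormal basis of this span. Let $\omega_i$ be the sum of the squared norms of row $i$ over the basis. Then

$$\sum_i\omega_i\le D,\qquad\|\operatorname{row}_iP(\zeta)\|^2\le\omega_i\|P(\zeta)\|_F^2\quad\text{for all }\zeta.$$

Apply chi-squared concentration to the real and imaginary parts of each row. With $b=O(\log(NkM/\alpha))$, all squared row norms of $P\Gamma$ are within a factor two of their means, except with probability $\epsilon_0=\alpha/(2kM)$. So the event

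$$\mathcal E=\{\|\operatorname{row}_iU\|^2\le4\omega_i\text{ for all }i\}$$

has probability at least $1-\epsilon_0$.

Let $Z^\circ=\mathbb E[\mathbf 1_{\mathcal E}\operatorname{Re}UU^*]$. Then $Z-Z^\circ$ is positive semidefinite with trace at most $\epsilon_0$. Put $x_i=(\omega_iZ_{ii})^{1/4}$ and $y_i=\sqrt{\omega_i}$, so that $\|x\|^2\le\sqrt D$ and $\|y\|^2\le D$. The variable $\mathbf 1_{\mathcal E}\operatorname{Re}(UU^*)_{ij}$ is bounded by $4y_iy_j$ in absolute value, and its second moment is at most $4x_i^2x_j^2$.

By Bernstein's inequality and a union bound, the following holds with probability at least $1-\alpha/k$. Every particle of the batch lies in $\mathcal E$, and for all $i,j$,

$$|\tilde Z_{ij}-Z^\circ_{ij}|=O\Big(\sqrt{\ell/M}\;x_ix_j+(\ell/M)\,y_iy_j\Big).$$

On this event, simultaneously for all symmetric $H$,

$$|\langle H,\tilde Z-Z\rangle|\le\Big(O\big(\sqrt{\ell D/M}+\ell D/M\big)+\epsilon_0\Big)\||H|\|.$$

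Taking $M=O(\ell Dk^2)$ large enough makes the bracket at most $\delta$. A union bound over the $k$ reports proves (C) with probability at least $1-\alpha$.

**Rate and cost.** We have $\mu=O(\ell^2)$, $b=O(\ell)$ and $\nu=O(\ell)$, so Lemma 7 gives the rate. All particles together have $r=kMb=O(k^4\ell^3)$ columns. Feeding one matrix takes $q$ products with this block and some column scalings. Computing $\mathcal X(\tilde Z_t)$ takes $O(1)$ further products. Lemma 6 bounds the number of local steps.

Let $n_0=\min(m,n)$. By [21], a matrix product with dimensions $n_0$, $n_0$ and $n_0^{0.31}$ takes $n_0^{2+o(1)}$ operations, and this exponent does not depend on the order of the three dimensions. Cutting the $m\times n$ matrices into square blocks of side $n_0$ gives the stated cost. $\square$

### 6.6 Proof of Proposition 4

We use the counting argument of [23]. Warren's theorem [22] states that $j$ quadratic polynomials in $j'\le j$ real variables have at most $(8\mathrm ej/j')^{j'}$ strict sign patterns.

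If $\operatorname{rank}X^1\le r$, the set $\{e:X^1_e\ge2\}$ is determined by the strict sign pattern of $X^1-(2-\epsilon)\mathbf 1\mathbf 1^\top$ for small $\epsilon>0$. This matrix has rank at most $r+1$. With $n=128(r+1)$, there are thus at most $(512\mathrm e)^{n^2/64}<\mathrm e^{n^2/8}$ such sets.

By Hoeffding's inequality, a uniformly random set of entries is within Hamming distance $n^2/4$ of a given set with probability at most $\mathrm e^{-n^2/8}$. So there is $A\in\{1,3\}^{n\times n}$ such that, for every $X^1$ of rank at most $r$, the statements $X_e^1\ge2$ and $A_e=3$ disagree on at least $n^2/4$ entries.

Observe all pairs, with $T=1$, $\kappa(t,t')=\exp(-20(t-t'))$ and $\lambda_1=\lambda_2=n^{-3/2}/100$. Give pair $e$ one event at time $1/2$ if $A_e=1$, and events at $1/4,1/2,3/4$ if $A_e=3$. Then $c_{e,1}=0$ and $c_{e,j}\le0.01\le\psi_e^2\le1$.

With $y=x^1+0.01x^2$, the loss (2) is at least

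$$y-(A_e-1)\log y-\log x^1.$$

This is never below $A_e-A_e\log A_e$, which is the loss at $(A_e,0)$. On a disagreeing entry, the excess is at least $1-\log2$ if $A_e=1$, and at least $3\log(3/2)-1$ if $A_e=3$. Both numbers exceed $0.2$.

Since $\|A\|_*\le3n^{3/2}$,

$$F(X)-\mathrm{OPT}\ge F(X)-F(A,0)\ge0.05-0.03=0.02.$$

Finally, $\|\Psi^l\|\le1/n$, so (7) gives $R_\star\le3(1+100\sqrt n)=O(\sqrt r)$. $\square$
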